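# How Much Does a Shorter Belief Questionnaire Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supplemental questions let an experimenter elicit a belief about a subject's own action without distorting that action. The counterfactual scoring rule of Chen, Wang, and Zhang may need exponentially many of them, and we ask what it costs to use fewer. The *stakes* of a questionnaire are the prize needed to make every misreport of size $\delta$ in the target belief cost at least $\delta^2$. We consider finite tasks and questionnaires of $m\ge2$ expectation questions, which may be random and adaptive but reveal nothing about the state. For every target $Y$ with values in $[0,1]$, the least stakes that suffice for all tasks are $1+\gamma(Y)^2/m$, up to factors polylogarithmic in the numbers of actions and states. Here $\gamma$ is the $\gamma_2$ factorization norm. The same formula holds for an ordinary true/false test whenever the target depends only on which answers are right. For the probability of scoring at least 70% on $n$ items, length times stakes must exceed $2^{0.88n}$ for large $n$, and we determine the exact exponent.

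## 1. Introduction

After a test, subjects are often asked how likely they are to have passed. Paying for the accuracy of this forecast gives them a reason to make their performance predictable. Pęski and Stewart (2025, henceforth PS25) show that in canonical tasks only special questions avoid this distortion when asked alone.

Chen, Wang, and Zhang (2026, henceforth CWZ26) show that supplemental questions always remove it. Their counterfactual scoring rule (CSR) asks for the expectation of the target $Y(a,\theta)$ at every action $a$, and a rank decomposition shortens the list to $\operatorname{rank}(Y)$ questions. On an $n$-item test, this rank can be $2^n$.

An experimenter might instead draw a few supplemental questions at random once the action is chosen, or select later questions in light of earlier answers. The necessity results of PS25 and CWZ26 do not cover such designs. This paper determines how far they can improve on the CSR. We keep exact nondistortion and exact truthfulness, and we count both the questions and the stakes.

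Our first result is that one random supplemental question always suffices, at stakes of order $1+\gamma(Y)^2$. This can be a large improvement. For the probability of full marks, a fixed questionnaire needs at least $2^n-n-1$ questions, whereas a random one needs two questions and constant stakes. With $m$ questions, stakes of order $1+\gamma(Y)^2/m$ suffice, up to logarithmic factors.

Our main result is a lower bound that matches this, again up to logarithmic factors, for every target and its least favorable task. It covers arbitrary payment rules and arbitrary random and adaptive sequences of expectation questions, answered with infinite precision. A true/false test is already essentially least favorable for targets that depend only on which answers are right. In particular, no such questionnaire for the probability of scoring at least 70% has both subexponential length and subexponential stakes.

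The argument starts from beliefs at which several actions tie. Nondistortion forces their value functions to coincide there. The questionnaire that follows any one action must therefore supply the curvature needed by all of them. Our key step constructs a distribution over beliefs under which $m$ questions at stakes $S$ supply only $O(mS)$ curvature on average. The bound comes from an inequality that holds for each possible sequence of answers separately, which is why it survives adaptivity.

Section 2 presents the model and the two-question rule. Sections 3 and 4 prove sufficiency and necessity. Section 5 treats tests and compares the results with CWZ26. Section 6 discusses related work.

## 2. Belief Elicitation Problem

A task consists of finite sets $\Theta$ and $A$ of states and actions, and a payoff $u:A\times\Theta\to[0,1]$. The decision maker (DM) holds a belief $p\in\Delta(\Theta)$, and $A(p)$ is the set of actions that maximize $u(a)\cdot p$. The target is a nonzero matrix $Y\in[0,1]^{A\times\Theta}$ with rows $Y(a)$. After DM chooses $a$, the experimenter wants to learn $Y(a)\cdot p$.

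A *questionnaire of length $m$* runs as follows.

1. DM chooses $a$. The experimenter then privately draws a seed $\omega$, independently of the state.
2. She asks in turn for the expectations of $X_1,\dots,X_m\in\mathbb R^\Theta$. The first question is $X_1=Y(a)$. Each later question may depend on $a$, $\omega$, and the earlier answers. Answer $r_i$ must lie in $[\min X_i,\max X_i]$.
3. DM is paid $V(r,a,\theta,\omega)$.

All maps are Borel. DM chooses a *plan*, meaning an action and a rule for answering, to maximize his expected payment.

**Definition 1.** A questionnaire *incentivizes $Y$ at stakes $S\ge1$* if $0\le V\le S$ and, for every belief $p$:

- (i) the optimal plans are exactly those that choose an action in $A(p)$ and almost surely answer $r_i=X_i\cdot p$ for all $i$;
- (ii) any plan with action $a\in A(p)$ and first answer $r_1$ falls short of the optimum by at least $(r_1-Y(a)\cdot p)^2$.

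Let $S_m(u,Y)$ be the infimum of such $S$ over questionnaires of length $m$.

Without randomization or adaptivity, (i) is the $m$-incentivizability requirement of CWZ26. Condition (ii) asks for the incentive that the quadratic scoring rule provides with a prize of 1. Thus $S$ is the factor by which the prize must grow to prevent distortion.

Call a questionnaire *simple* if it has finitely many seeds, its questions do not depend on the answers, and truthful answers are optimal conditional on each seed. All our constructions are simple.

### 2.1 Length and Stakes

Let $M$ be a real matrix with rows $M_a$ and $N$ columns. Its *factorization norm* $\gamma(M)$ is the least value of $\max_a\|v_a\|_2\max_j\|w_j\|_2$ over representations $M(a,j)=v_a\cdot w_j$. It does not increase when we pass to a submatrix. We use two standard facts (Lee, Shraibman, and Špalek, 2008; Linial and Shraibman, 2009). First,

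$$\gamma(M)=\max_{\nu,\mu}\big\|\operatorname{diag}(\nu)^{1/2}M\operatorname{diag}(\mu)^{1/2}\big\|_{\rm tr},\tag{1}$$

where $\nu,\mu$ are probability vectors and $\|\cdot\|_{\rm tr}$ is the sum of singular values. In particular, $\gamma(Y)^2\le\operatorname{rank}(Y)$. Second, by Grothendieck's inequality, there is a random pair $s\in\{\pm1\}^A$, $t\in\{\pm1\}^\Theta$ with

$$Y(a,\theta)=b\,\mathbb E[s(a)t(\theta)],\qquad b=2\gamma(Y).\tag{2}$$

We also need the *sequential Rademacher norm*

$$R(M)=\sup\ \frac1{\sqrt T}\,\mathbb E\max_j\Big|\sum_{i=1}^T\varepsilon_iM(a_i,j)\Big|.$$

The $\varepsilon_i$ are independent fair signs. The supremum is over $T$ and over rules that choose row $a_i$ as a function of $\varepsilon_1,\dots,\varepsilon_{i-1}$. Write $\|M\|_\infty$ for the largest absolute entry. Taking $T=1$ and applying the usual exponential-moment bound give, respectively,

$$\|M\|_\infty\le R(M)\le\|M\|_\infty\sqrt{2\log(2N)}.\tag{3}$$

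Throughout, $L=\log(2|A||\Theta|)$, and $c,C$ denote positive absolute constants.

**Theorem 1.** For every target $Y$ and every $m\ge2$,

$$c\Big(1+R(Y)^2+\frac{\gamma(Y)^2}{mL}\Big)\ \le\ \sup_uS_m(u,Y)\ \le\ C\Big(1+R(Y)^2+\frac{L^2\gamma(Y)^2}{m}\Big).$$

By (3), $R(Y)^2\le2L$. Up to logarithmic factors, stakes are therefore inversely proportional to length until the length reaches $\gamma(Y)^2$.

### 2.2 One Random Supplemental Question

Let $X$ be a linear combination of the questions asked, and let $r$ be the same combination of the answers. The quadratic score is $Q[X]=2rX(\theta)-r^2$. Its expectation is $(X\cdot p)^2-(r-X\cdot p)^2$.

**Proposition 1.** For every task and target, $S_2(u,Y)\le3+4(2\gamma(Y)+1)^2$.

*Proof.* After DM chooses $a$, draw $(s,t)$ as in (2). Ask $Y(a)$ and $t$, and pay a constant plus

$$u(a,\theta)+Q[Y(a)]+Q[\,b\,s(a)t-Y(a)\,].$$

For each draw, truthful answers are uniquely optimal, and the first score gives (ii). By (2), the two scores have total truthful value

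$$(Y(a)\cdot p)^2+\mathbb E\big(b\,s(a)\,t\cdot p-Y(a)\cdot p\big)^2=b^2\,\mathbb E(t\cdot p)^2.$$

This does not depend on $a$, so (i) holds. The payment ranges over an interval of length at most $3+4(b+1)^2$. ∎

**Example 1 (full marks).** In a true/false test, $A=\Theta=\{\pm1\}^n$ and $u$ is the fraction of correct answers. Let $Y(a,\theta)=\mathbf 1\{a=\theta\}$. This equals $\mathbb E\prod_{i\in J}a_i\theta_i$ for a uniformly random set $J$ of items, so the rule works with $b=1$. The supplemental question amounts to: "How likely is it that an even number of your answers in $J$ are wrong?"

By contrast, a deterministic, nonadaptive questionnaire satisfying (i) needs $m\ge2^n-n-1$. All actions are optimal on

$$\mathcal T=\{p:\mathbb E_p\theta_i=0\text{ for all }i\},$$

which has that dimension. With fewer questions, two distinct beliefs $p,q\in\mathcal T$ give the same answers after some action, so DM's value is affine between them. Every plan optimal at their midpoint is then optimal at both ends. This forces $Y(a)\cdot p=Y(a)\cdot q$ for all $a$, that is, $p=q$.

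## 3. The Length–Stakes Trade-off: Sufficiency

**Theorem 2.** For every task, target, and $m\ge2$, a simple questionnaire of length $m$ incentivizes $Y$ at stakes $C\big(1+R(Y)^2+L^2\gamma(Y)^2/m\big)$.

Averaging more draws of (2) produces a random low-rank matrix close to $Y$. To benefit from this, we need scores that are not quadratic. The next lemma is a scoring-rule version of the optimal regularizer of Gatmiry, Schneider, and Jegelka (2024). A proof is included in the Appendix.

**Lemma 1.** For every $Z\in\mathbb R^{A\times\Theta}$, there are Borel scores $\sigma^Z_a(y,\theta)\in[-60R(Z)^2,0]$, defined for $a\in A$ and $y\in Z\Delta(\Theta)$, such that for every $p$:

1. the report $y=Zp$ maximizes $\mathbb E_p\sigma_a^Z(y,\theta)$;
2. the sum $\mathbb E_p\sigma_a^Z(Zp,\theta)+(Z(a)\cdot p)^2$ does not depend on $a$.

*Proof of Theorem 2.* Let $\omega$ consist of $k=m-1$ independent copies $(s_i,t_i)$ of the pair in (2), and put

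$$Z_\omega(a,\theta)=\frac bk\sum_{i=1}^ks_i(a)t_i(\theta).$$

Then $\mathbb EZ_\omega=Y$. Ask $Y(a),t_1,\dots,t_k$. Call the answers *coherent* if they are truthful for some belief. Coherent answers determine a report of $Z_\omega p$, so for them we can define

$$U_\omega=\sigma_a^{Z_\omega}+Q[Z_\omega(a)-Y(a)]+\frac1k\sum_iQ[t_i].$$

Up to terms independent of $a$, the truthful value of $U_\omega$ is

$$-(Z_\omega(a)\cdot p)^2+\big((Z_\omega(a)-Y(a))\cdot p\big)^2.$$

Its mean over $\omega$ is $-(Y(a)\cdot p)^2$, which cancels the truthful value of $Q[Y(a)]$.

We next equalize the range of payments across seeds. We have

$$|U_\omega|\le B_\omega:=60R(Z_\omega)^2+3\|Z_\omega-Y\|_\infty^2+3.$$

Let $B=\mathbb EB_\omega$, and multiply the probability of each seed by $B_\omega/B$. Pay 0 for incoherent answers, and otherwise pay

$$V=u(a,\theta)+Q[Y(a)]+\frac B{B_\omega}U_\omega+B+2\ \in[1,2B+4].$$

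For each action and seed, truthful answers are uniquely optimal. Coherent answers lose at least $(r_1-Y(a)\cdot p)^2$ and incoherent answers lose at least 1, so (ii) holds. The two reweightings cancel in expectation. The truthful value of action $a$ is therefore $u(a)\cdot p$ plus a term independent of $a$, which gives (i).

It remains to bound $B$. Under the original law of $\omega$, Hoeffding's inequality and a union bound over entries give $\mathbb E\|Z_\omega-Y\|_\infty^2\le Cb^2L/k$. By (3), $R(Z_\omega)\le R(Y)+\sqrt{2L}\,\|Z_\omega-Y\|_\infty$. Hence $B\le C(1+R(Y)^2+L^2\gamma(Y)^2/m)$. ∎

## 4. The Length–Stakes Trade-off: Necessity

### 4.1 Ties and Curvature

**Definition 2.** Suppose every action in a nonempty set $A_0\subseteq A$ is optimal at each of the beliefs $q_1,\dots,q_N$. The matrix $M(a,j)=Y(a)\cdot q_j$, with rows $a\in A_0$, is a *tie matrix* of $(u,Y)$.

**Theorem 3.** Suppose a questionnaire of length $m$, possibly random and adaptive, incentivizes $Y$ at stakes $S$ in task $u$. Then every tie matrix $M$ with $N$ columns satisfies

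$$\gamma(M)\le1+2\sqrt{(m+1)\,S\log(2N)}\qquad\text{and}\qquad R(M)\le1+2\sqrt S.$$

Theorem 1 follows from Theorems 2 and 3, because $S\ge1$ and $Y$ is itself a tie matrix when $u$ is constant.

A constant task is not essential here. Let $u(a)$ equal $(\cos\phi_a,\sin\phi_a)$ on two states and zero elsewhere, with distinct $\phi_a\in(0,\pi/2)$. Every action is then uniquely optimal at some belief. Deleting those two columns of $Y$ gives a tie matrix and changes each norm by at most 2.

Now fix the questionnaire and the tie matrix. For nonzero $x\in\mathbb R_+^N$, write $|x|=\sum_jx_j$ and $p(x)=\sum_jx_jq_j/|x|$. Every action in $A_0$ is optimal at $p(x)$. Let $G(x)$ be $|x|$ times DM's optimal expected payment at $p(x)$.

Consider the plan that chooses $a\in A_0$ and answers as if the belief were $p(x)$. Let $w^a_j(x)\in[0,S]$ be its expected payment under $q_j$. Definition 1 gives, for all $a\in A_0$,

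$$G(x)=w^a(x)\cdot x,\qquad G(x')\ge w^a(x)\cdot x'+|x'|\Big(\frac{M_a\cdot x'}{|x'|}-\frac{M_a\cdot x}{|x|}\Big)^2.\tag{4}$$

Thus $G$ is convex and Lipschitz, and $w^a(x)$ is a subgradient at $x$. Also, $G(x)-(M_a\cdot x)^2$ is convex on the simplex $|x|=1$.

By Alexandrov's theorem, $G$ has a second-order Taylor expansion at almost every point. Let $H(x)$ be its Hessian, and put $c_a(x)=M_a\cdot x/|x|\in[0,1]$. Letting $x'\to x$ in (4) yields

$$h^\top H(x)h\ \ge\ \frac2{|x|}\big((M_a-c_a(x)\mathbf 1)\cdot h\big)^2\qquad\text{for all }a\in A_0,\ h\in\mathbb R^N.\tag{5}$$

This is the curvature that nondistortion requires. We next bound the curvature that $m$ questions can supply.

### 4.2 An Inequality on Polytopes

Fix a strictly positive probability vector $\mu\in\mathbb R^N$. Independently for each $j$, draw $\lambda_j$ uniformly from $(0,1/\mu_j)$, and then draw $x_j$ from the exponential distribution with rate $\lambda_j$. The joint density is proportional to

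$$\Big(\prod_j\lambda_j\Big)e^{-\lambda\cdot x}.\tag{6}$$

A sequence of answers will confine $x$ to a polytope, so we study (6) on polytopes. Let $P=E\cap\mathbb R_+^N$ be bounded, where $E$ is an affine subspace that meets the open positive orthant. Integrals over $P$ use Lebesgue measure on $E$, or unit mass if $E$ is a point. Put $I(\lambda)=\int_Pe^{-\lambda\cdot x}$, and let $\pi_{P,\lambda}$ be the law on $P$ with density $e^{-\lambda\cdot x}/I(\lambda)$. Define

$$\rho_j(P,\lambda)=\lim_{z\downarrow0}\frac{\pi_{P,\lambda}(x_j\le z)}z,\qquad\varphi_j(P,\lambda)=\lambda_j-\rho_j(P,\lambda).$$

Given only $\lambda$, the density of $x_j$ at zero is $\lambda_j$. So $\varphi_j$ measures how much learning $x\in P$ lowers this density. Write $\varphi_j^+$ for its positive part.

**Lemma 2.** Suppose $E$ has codimension $k$. If $\lambda$ has density proportional to $I(\lambda)\prod_j\lambda_j$ on $\prod_j(0,1/\mu_j)$, then

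$$\sum_j\mu_j\,\mathbb E\,\varphi_j^+(P,\lambda)\le2k.$$

*Proof.* If $P$ is a point, then $k=N$ and each summand is at most 1. Assume $\dim P=N-k\ge1$.

If $F_j=P\cap\{x_j=0\}$ is a facet of $P$, let $g_j$ be the length of the gradient of $x_j$ along $E$, and put $I_j=g_j^{-1}\int_{F_j}e^{-\lambda\cdot x}$. Otherwise put $I_j=0$. Then $\rho_j=I_j/I$, and $I_j$ does not depend on $\lambda_j$. Let $\bar x$ be the mean of $\pi_{P,\lambda}$. Since $\partial I/\partial\lambda_j=-\bar x_jI$,

$$\ell_j:=\frac{\partial\varphi_j}{\partial\lambda_j}=1-\rho_j\bar x_j.$$

*Step 1: $\ell_j\ge0$.* This is clear if $\rho_j=0$. Otherwise $x_j$ has a log-concave density under $\pi_{P,\lambda}$, because marginals of log-concave densities are log-concave. Its hazard rate is therefore nondecreasing, and it starts at $\rho_j$. Hence $\pi_{P,\lambda}(x_j>z)\le e^{-\rho_jz}$ and $\bar x_j\le1/\rho_j$.

*Step 2: $\sum_j\ell_j\le k$.* Apply the divergence theorem on $P$ to the field $(x-\bar x)e^{-\lambda\cdot x}$. Its divergence along $E$ is

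$$\big(N-k-\lambda\cdot(x-\bar x)\big)e^{-\lambda\cdot x},$$

which integrates to $(N-k)I$. The hyperplane of a facet $F_j$ is at distance $\bar x_j/g_j$ from $\bar x$, so the outward flux through it is $\bar x_jI_j\ge0$. Every facet equals $F_j$ for at least one $j$. Thus $N-k\le\sum_j\rho_j\bar x_j$, as claimed.

*Step 3: $\mu_j\mathbb E\varphi_j^+\le2\,\mathbb E\ell_j$.* Fix all other coordinates of $\lambda$, and view $I,\varphi_j,\ell_j$ as functions of $s=\lambda_j\in[0,1/\mu_j]$. The conditional density of $s$ is proportional to

$$D(s)=sI(s)=I_j+\varphi_j(s)I(s).$$

Suppose $\varphi_j(t)>0$. Since $\varphi_j(0)\le0$, there is $t_0\in[0,t)$ with $\varphi_j(t_0)=0$. For $s\in[t_0,t]$ we have $\varphi_j(s)\ge0$ by Step 1, and $I(s)\ge I(t)$. Therefore

$$\begin{aligned}\int_0^{1/\mu_j}D\ell_j\,ds&\ge\int_{t_0}^t\big(I_j+\varphi_j(s)I(t)\big)\varphi_j'(s)\,ds\\&=I_j\varphi_j(t)+\tfrac12\varphi_j(t)^2I(t)\ \ge\ \tfrac12D(t)\varphi_j(t).\end{aligned}$$

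So $D(t)\varphi_j^+(t)\le2\int D\ell_j\,ds$ for every $t$. Integrating over $t\in(0,1/\mu_j)$ gives $\mu_j\int D\varphi_j^+\le2\int D\ell_j$. Normalizing and averaging over the other coordinates proves Step 3.

Summing over $j$ and applying Step 2 completes the proof. ∎

### 4.3 Proof of Theorem 3

**Lemma 3.** If $(\lambda,x)$ is drawn from (6), then $\sum_j\mu_j\,\mathbb EH_{jj}(x)\le2(m+1)S$.

*Proof.* Fix one action $a\in A_0$ and write $w=w^a$. Draw the seed independently of $(\lambda,x)$, and run the questionnaire with answers that are truthful for $p(x)$.

Let $P$ be the set of $x'\in\mathbb R_+^N$ that have $|x'|=|x|$ and produce the same answers under this seed. It is cut out of the orthant by $m+1$ linear equations: one for $|x|$ and one for each question actually asked. It is bounded, and it contains the almost surely positive vector $x$.

Conditional on $(\omega,P)$, the pair $(\lambda,x)$ has density proportional to (6), with $x$ restricted to $P$. To see this, condition first on $\omega$ and $|x|$, and then on one answer at a time. Given the past, the next answer is a fixed linear function on the current affine subspace. Either it is constant there, or it divides that subspace into parallel hyperplanes and Fubini's theorem applies.

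It follows that $\lambda$ given $(\omega,P)$ has the law in Lemma 2, and that $x$ given $(\omega,P,\lambda)$ has law $\pi_{P,\lambda}$.

Let $W_j\in[0,S]$ be the expected payment under $q_j$ for the realized seed and answers. It is a function of $(\omega,P)$, and its mean over seeds is $w_j(x)$. Given $\lambda$, the law of $x+ze_j$ has density $e^{\lambda_jz}\mathbf 1\{x_j>z\}$ relative to that of $x$. Hence, for $z>0$,

$$\begin{aligned}\mathbb E[w_j(x+ze_j)-w_j(x)]&=\mathbb E\big[W_j\big(e^{\lambda_jz}\mathbf 1\{x_j>z\}-1\big)\big]\\&\le S\,\mathbb E\big(e^{\lambda_jz}\pi_{P,\lambda}(x_j>z)-1\big)^+.\end{aligned}$$

Divide by $z$ and let $z\downarrow0$. On the left, $w$ is a subgradient selection of $G$, so the difference quotients are nonnegative and converge almost surely to $H_{jj}(x)$. On the right, the integrand is at most $(e^{z/\mu_j}-1)/z$ and converges to $\varphi_j^+(P,\lambda)$. Fatou's lemma and dominated convergence give

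$$\mathbb EH_{jj}(x)\le S\,\mathbb E\varphi_j^+(P,\lambda).$$

Now apply Lemma 2 conditional on $(\omega,P)$, with $k\le m+1$. ∎

*Proof of the bound on $\gamma(M)$.* Let $\mathcal E$ be the event that every $\lambda_j\ge1/2$. Then $\Pr(\mathcal E)\ge1-\sum_j\mu_j/2=1/2$, and

$$\mathbb E\big[|x|\mathbf 1_{\mathcal E}\big]\le\sum_j\mu_j\int_{1/2}^{1/\mu_j}\frac{ds}s=\sum_j\mu_j\log\frac2{\mu_j}\le\log(2N).$$

Put $\bar c_a=\mathbb E[c_a(x)\mid\mathcal E]\in[0,1]$. By Cauchy–Schwarz and (5), for every $h$,

$$\tfrac14\big((M_a-\bar c_a\mathbf 1)\cdot h\big)^2\le\mathbb E\big[|x|\mathbf 1_{\mathcal E}\big]\ \mathbb E\frac{\big((M_a-c_a(x)\mathbf 1)\cdot h\big)^2}{|x|}\le\frac{\log(2N)}2\,h^\top(\mathbb EH)h.$$

So $\Gamma=2\log(2N)\,\mathbb EH$ dominates the outer product of each row of $M-\bar c\mathbf 1^\top$ with itself. It follows that $M-\bar c\mathbf 1^\top=U\Gamma^{1/2}$ for a matrix $U$ whose rows have length at most 1.

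The trace norm of a product is at most the product of the Frobenius norms. The rank-one term $\bar c\mathbf 1^\top$ contributes at most 1. For every probability vector $\nu$, Lemma 3 therefore gives

$$\big\|\operatorname{diag}(\nu)^{1/2}M\operatorname{diag}(\mu)^{1/2}\big\|_{\rm tr}\le1+\Big(\sum_j\mu_j\Gamma_{jj}\Big)^{1/2}\le1+2\sqrt{(m+1)S\log(2N)}.$$

By continuity this holds for every $\mu$, and (1) gives the bound. ∎

The bound on $R(M)$ is a standard convex duality argument and is deferred to the Appendix.

## 5. Applications and Extensions

### 5.1 True/False Tests

Return to the test of Example 1. The coordinatewise product $a\theta$ records which answers are right. For $f:\{\pm1\}^n\to[0,1]$, write $f=\sum_J\hat f(J)\chi_J$, where $\chi_J(x)=\prod_{i\in J}x_i$. Let $h_2$ denote binary entropy in bits.

**Theorem 4.** In the $n$-item true/false test, let $Y(a,\theta)=f(a\theta)$. Then $\gamma(Y)=\sum_J|\hat f(J)|$ and, for all $m\ge2$,

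$$\frac{c\,\gamma(Y)^2}{nm}\le S_m(u,Y)\le C\Big(n+\frac{n^2\gamma(Y)^2}m\Big).$$

*Proof.* The expansion $Y(a,\theta)=\sum_J\hat f(J)\chi_J(a)\chi_J(\theta)$ gives $\gamma(Y)\le\sum_J|\hat f(J)|$. Uniform weights in (1) give the reverse inequality. The upper bound on stakes follows from Theorem 2 and (3).

For the lower bound, define a belief $q_\theta$ for each $\theta$. With probability $1/3$ the state is $\theta$. Otherwise, each coordinate of $\theta$ is flipped independently with probability $3/4$. All coordinates have mean zero, so all actions tie. The tie matrix is

$$M(a,\theta)=\sum_J\frac{1+2(-1/2)^{|J|}}3\,\hat f(J)\chi_J(a\theta).$$

The multiplier is at least $1/4$ unless $|J|=1$. By Parseval, $\sum_{|J|=1}|\hat f(J)|\le\sqrt n$. Thus $\gamma(M)\ge(\gamma(Y)-\sqrt n)/4$. Theorem 3 with $N=2^n$, together with $S\ge1$, gives $\gamma(Y)^2\le CnmS$. ∎

**Corollary 1.** Fix $\alpha\in(0,1/2)$, and let $Y$ indicate that at most $k=\lfloor\alpha n\rfloor$ answers are wrong. For every $m\ge2$,

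$$m\,S_m(u,Y)\ge2^{h_2(\alpha)n-O(\log n)}.$$

For $2\le m\le2^{h_2(\alpha)n}$, also $m\,S_m(u,Y)\le2^{h_2(\alpha)n+O(\log n)}$. The implied constants depend only on $\alpha$.

*Proof.* By Theorem 4, it suffices to show that $\gamma(Y)^2=2^{h_2(\alpha)n+O(\log n)}$. Cauchy–Schwarz and Parseval give $\gamma(Y)^2\le\sum_{i\le k}\binom ni\le2^{h_2(\alpha)n}$.

For the converse, first let $n=2l+1$ and let $k$ be even. For $|J|=l+1$, the number $2^n\hat f(J)$ is the coefficient of $z^k$ in

$$\frac{(1-z)^{l+1}(1+z)^l}{1-z}=(1-z^2)^l.$$

There are at least $2^n/(n+1)$ such sets $J$. Hence

$$\gamma(Y)\ge\frac1{n+1}\binom l{k/2}=2^{h_2(\alpha)n/2-O(\log n)}.$$

For other parities, fixing the action and the state on at most two items gives a submatrix of this form. ∎

A pass mark of 70% has exponent $h_2(0.3)=0.881\ldots$. The lower bound also holds when items have more than two options, since restricting to two options per item gives the same tie matrix.

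### 5.2 Deterring Only Large Misreports

Theorem 3 uses condition (ii) for arbitrarily small misreports. For simple questionnaires, an exponential bound remains when only large misreports must be costly.

**Proposition 2.** In the setting of Corollary 1, there is $\eta=\eta(\alpha)>0$ such that the following holds for large $n$. Suppose a simple questionnaire of length $m$ has payments in $[0,S]$ and satisfies (i). Suppose also that, after an optimal action, misreporting the target by at least $1/8$ always costs at least 1. Then $(m+n+1)S\ge2^{\eta n}$.

The proof is in the Appendix.

### 5.3 Comparison with CWZ26

The CSR, its rank-decomposed version, and the Becker–DeGroot–Marschak mechanisms of CWZ26 all give each action a truthful value that is quadratic in the belief. Such rules face a bound that does not improve with length.

**Proposition 3.** Suppose a questionnaire of any length incentivizes $Y$ at stakes $S$, and each action's truthful value is a polynomial of degree at most two in $p$. Then $\gamma(M)\le1+\sqrt S$ for every tie matrix $M$.

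*Proof.* On the simplex, write $G(x)$ as an affine function plus $x^\top\Gamma x$, where $\Gamma$ is symmetric with zero first row and column. Along the edge from $e_1$ to $e_j$, the slope of $G$ stays in $[-S,S]$ and rises by $2\Gamma_{jj}$. So $\Gamma_{jj}\le S$.

By (4), $h^\top\Gamma h\ge((M_a-M(a,1)\mathbf 1)\cdot h)^2$ whenever $\sum_jh_j=0$. Neither side depends on $h_1$, so this holds for all $h$. Factoring through $\Gamma^{1/2}$ as in Section 4.3 gives the claim. ∎

For the pass question, every such rule thus needs stakes of at least $2^{h_2(\alpha)n-O(\log n)}$. Proposition 1 attains the same exponent with two questions. At the other end, Theorem 4 gives stakes $O(n)$ with about $n2^{h_2(\alpha)n}$ questions.

Our results have three limits. The bounds in Theorem 1 can differ by a factor of order $L^3$. A particular task with few ties may allow lower stakes than the least favorable task. Finally, the lower bounds do not cover reports other than expectations, or questionnaires that disclose information about the state.

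## 6. Related Literature

The model, and the use of indifference between actions to constrain payments, come from PS25 and CWZ26. Those papers study whether a given deterministic profile of questions can be incentivized. Work on elicitation complexity also counts reports without regard to stakes (Lambert, Pennock, and Shoham, 2008; Frongillo and Kash, 2021). Hartline, Li, Shan, and Wu (2020) optimize bounded scores for effort and show that averaging separate scores can be far from optimal, but they do not limit the number of reports. To our knowledge, the dependence on $m$ in Theorem 1 and the inequality of Lemma 2 are new.

The term $R(Y)^2$ in Theorem 1 adapts known results. The link between martingale inequalities and strongly convex functions is due to Pisier (1975). Srebro, Sridharan, and Tewari (2011) developed it for online learning, and Gatmiry, Schneider, and Jegelka (2024) removed the remaining logarithmic loss. Turning a convex function into a score follows Savage (1971).

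Several tools come from other fields. Sampling the decomposition (2) is familiar in communication complexity (Linial and Shraibman, 2009). Scaling coordinates by reciprocals of uniform variables, as in (6), is used in precision sampling (Andoni, Krauthgamer, and Onak, 2011). Steps 1 and 2 of Lemma 2 combine log-concavity with the divergence theorem at a centroid, as Henk and Linke (2014) do for cone volumes. Proposition 2 uses the pattern matrix idea of Sherstov (2011), together with a property of scores for expectations in the spirit of Abernethy and Frongillo (2012).

## Appendix: Proofs

### Proof of Lemma 1

Write $R=R(Z)$. We first show that, for finitely many weights $\beta_i$ and rows $a_i$ that depend only on $\varepsilon_1,\dots,\varepsilon_{i-1}$,

$$\mathbb E\max_\theta\Big|\sum_i\varepsilon_i\beta_iZ(a_i,\theta)\Big|\le2R\sqrt W,\qquad W=\mathbb E\sum_i\beta_i^2.\tag{7}$$

By continuity, take the weights to be nonzero rationals, hence integer multiples of an arbitrarily small $\delta>0$. Generate $\varepsilon_i\beta_i$ by a fair walk with steps $\pm\delta$, all labelled $a_i$, stopped on reaching $\pm\beta_i$. The total number $\tau$ of small steps has mean $W/\delta^2$.

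Cut time into blocks of length $T=\lceil\mathbb E\tau\rceil$. The expected number of nonempty blocks is at most 2. Conditional on its past, each nonempty block contributes at most $\delta R\sqrt T$ to the expected norm. This includes an unfinished block, since by Jensen's inequality completing it cannot lower the expected norm. The total is at most $2R\sqrt{W+\delta^2}$, which proves (7).

Let $Z_\theta$ be the columns of $Z$, and let $K=2\operatorname{conv}\{\pm Z_\theta\}\subset\mathbb R^A$. For $y\in K$, define

$$\Phi(y)=\sup\ \mathbb E\sum_ih_i(a_i)^2.$$

The supremum is over finite martingales $y_i=y_{i-1}+\varepsilon_ih_i$ in $K$ that start at $y$, with $h_i$ and $a_i$ depending only on earlier signs. Put $\beta_i=h_i(a_i)$, and let $y_*$ be the terminal point. The martingale property, the inclusion $y_*\in K$, and (7) give

$$W=\mathbb E\sum_i\varepsilon_i\beta_i\,y_*(a_i)\le4R\sqrt W.$$

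Thus $0\le\Phi\le16R^2$.

Prepending one step shows that $\Phi(y)\ge h(a)^2+\frac12(\Phi(y+h)+\Phi(y-h))$ whenever $y\pm h\in K$. So $\Psi_a(y)=-\Phi(y)-y(a)^2$ is midpoint convex. By (3) it takes values in $[-20R^2,0]$, and being bounded it is convex.

Each $y\in Z\Delta(\Theta)$ lies in the relative interior of $K$. Let $g$ be the subgradient of $\Psi_a$ at $y$ with least Euclidean norm, and set

$$\sigma_a^Z(y,\theta)=\Psi_a(y)+g\cdot(Z_\theta-y).$$

Since $y\pm Z_\theta\in K$, we have $|g\cdot Z_\theta|\le20R^2$ for all $\theta$, and hence $|g\cdot y|\le20R^2$. Therefore $-60R^2\le\sigma^Z_a\le\Psi_a(Z_\theta)\le0$. By convexity, the report $Zp$ is optimal. Its value is $-\Phi(Zp)-(Z(a)\cdot p)^2$, as required. ∎

### Proof of the bound on $R(M)$ in Theorem 3

On the simplex, $0\le G\le S$. Let $G^*(y)$ be the maximum of $y\cdot x-G(x)$ over the simplex, attained at $x^*$. Convexity of $G(x)-(M_a\cdot x)^2$ gives

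$$y\cdot x-G(x)\le G^*(y)-(M_a\cdot(x-x^*))^2.$$

Hence $G^*(y\pm tM_a)\le G^*(y)\pm tM_a\cdot x^*+t^2/4$ for $t>0$.

For $\xi=\sum_{i\le T}\varepsilon_iM_{a_i}$, iteration yields $\mathbb EG^*(t\xi)\le Tt^2/4$, because $G^*(0)\le0$. Also $G^*(y)\ge\max_jy_j-S$. Taking $t=2\sqrt{S/T}$ gives $\mathbb E\max_j\xi_j\le\sqrt{ST}$, and the same bound holds for $-\xi$. Finally,

$$\max_j|\xi_j|\le|\xi_1|+\max_j\xi_j+\max_j(-\xi_j),$$

and $\mathbb E|\xi_1|\le\sqrt T$. ∎

### Proof of Proposition 2

*Step 1: two beliefs with nearly equal moments.* Let $l$ be the largest odd integer below $\min\{k/2,n-2k\}$. By Paturi (1992), the least degree $d$ of a polynomial within $1/3$ of $\mathbf 1\{\sum_iz_i>0\}$ on $\{\pm1\}^l$ is at least $cl$. So $d\ge\eta n$ for some $\eta(\alpha)>0$ and all large $n$. Linear programming duality gives two laws for $z$ that have equal moments of degree below $d$, and whose probabilities of $\sum_iz_i>0$ differ by more than $2/3$.

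Encode each $z_i$ in four items, with one error if $z_i=1$ and three if $z_i=-1$, in uniformly random positions. Put exactly $k-2l$ errors in fixed positions among the remaining items. There are then $k-\sum_iz_i$ errors in total, so DM passes exactly when $\sum_iz_i>0$.

Given $z_i$, a character on $0,1,2,3,$ or $4$ items of its block has mean $1,\ z_i/2,\ 0,\ -z_i/2,$ or $-1$, respectively. So $\mathbb E[\chi_J\mid z]$ is either zero or $\pm2^{-t}$ times a monomial of degree $t$. The two means of every $\chi_J$ therefore differ by at most $2^{1-d}$.

Next, negate the whole correctness vector with probability $1/2$. A negated vector fails, because $n-k-l>k$. Then mix in the uniform law with weight $1/4$. The resulting laws $p,q$ have full support and zero coordinate means, and their pass probabilities differ by more than $1/4$. The moment bound is preserved.

Define beliefs $p_a(\theta)=p(a\theta)$ and $q_a(\theta)=q(a\theta)$ in $\mathcal T$, and put $h_a=p_a-q_a$. By Parseval, for a uniformly random action $a$,

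$$\mathbb E_a|v\cdot h_a|\le2^{1-d}\qquad\text{for every fixed }v\text{ with }\|v\|_\infty\le1.\tag{8}$$

*Step 2: payments vary in few directions.* Fix an action $a_0$. Let $v_\omega(p')\in[0,S]^\Theta$ be the payment vector after $a_0$, seed $\omega$, and answers truthful for $p'$. Let $E_\omega$ be the span of the $m$ questions, the constant function, and $\theta_1,\dots,\theta_n$. We claim that $v_\omega(p_a)-v_\omega(q_a)\in E_\omega$.

Take $g\perp E_\omega$. There is $t>0$ such that, for every $p'$ on the segment $[p_a,q_a]$, the beliefs $p'\pm tg$ lie in $\mathcal T$ and give the same answers as $p'$. For $p',p''$ on the segment, adding the incentive constraints between $p'\pm tg$ and $p''$ gives

$$t\,\big|(v_\omega(p')-v_\omega(p''))\cdot g\big|\le(v_\omega(p')-v_\omega(p''))\cdot(p'-p'').$$

Sum this over a division of the segment into $T$ equal parts. The right side telescopes to $(v_\omega(p_a)-v_\omega(q_a))\cdot h_a/T$. Letting $T\to\infty$ proves the claim.

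*Step 3: the cost of a large misreport.* Let $\mathcal V$ be DM's value on $\mathcal T$, and let $\bar p_a$ be the midpoint of $p_a$ and $q_a$. Choosing $a$ and answering as if the belief were $\bar p_a$ costs at least 1 at both endpoints. Since $\mathbb E_\omega v_\omega(p')$ is a subgradient of $\mathcal V$ at $p'$,

$$2\le\mathcal V(p_a)+\mathcal V(q_a)-2\mathcal V(\bar p_a)\le\tfrac12\,\mathbb E_\omega\big(v_\omega(p_a)-v_\omega(q_a)\big)\cdot h_a.$$

By Auerbach's lemma, $E_\omega$ has a basis of vectors of sup norm 1 in which every $v\in E_\omega$ has coefficients at most $\|v\|_\infty$ in absolute value. Expand $v_\omega(p_a)-v_\omega(q_a)$ in this basis, average over $a$, and apply (8). This gives $4\le(m+n+1)S\,2^{1-d}$, so $(m+n+1)S\ge2^{\eta n}$. ∎
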